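# A Square-Root Law for the Frequentist Error of Bayesian Tests of Mutually Exclusive Normal Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal data with known covariance are used to choose among mutually exclusive models, and a model is accepted when its posterior odds exceed $K$. For any finite list of models with proper priors, the probability that some model is accepted while also beating the true density by a factor $K$ is shown to be at most $(2/\pi+o(1))K^{-1/2}$ as $K\to\infty$. The bound is uniform in the dimension and the number of models, and its constant is optimal. The same expression is the worst-case family-wise error in locating one signal among dependent channels, when the channels are equally probable a priori and share a symmetric unimodal prior, possibly estimated, for the standardized signal. If the partial correlations are at most $\rho\in(0,1]$ in absolute value, the worst-case error is $K^{-1/(1+\rho)}$ up to a logarithmic factor.

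## 1 Introduction

When many hypotheses compete and one emerges with high posterior probability, it is natural to ask how often that one is false. Averaged over the prior, the answer comes from Bayes theorem. A frequentist wants an answer for each true state of nature.

Bayesian multiplicity control is usually attributed to the prior probabilities of the hypotheses [16]. Chang and Berger [2] proposed using it to build frequentist procedures for dependent test statistics. They considered

$$X\sim N_n(\theta,\Sigma),\qquad\text{at most one }\theta_i\text{ nonzero},\tag{1}$$

with $\Sigma$ equicorrelated, and accepted a channel when its posterior probability exceeded $p$. Under the global null, as $n\to\infty$, they found that the false positive probability vanishes polynomially for a fixed prior variance and logarithmically for adaptive ones.

A frequentist guarantee requires more. It should hold for finite $n$ and general $\Sigma$, and it should cover the error of naming the wrong channel when a signal is present. That error is the main concern in genetic fine mapping, where (1) is the single-effect model [18]. The prior factor $1/n$ offers no protection against it, since the factor cancels when two channels are compared.

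We show that protection comes from another source: false models compete with one another, and it is hard for one of them to beat all the rest. Let $K=p/(1-p)$ and let $\Sigma$ be known and nonsingular.

* Take any finite list of models for a normal mean, with any proper priors. Suppose the truth is a simple hypothesis on the list and is a priori at least as probable as each competitor. Then a false model is accepted with probability at most $(2/\pi+o(1))K^{-1/2}$, however long the list. A version without these conditions on the truth is Theorem 3.2.
* In (1), with the priors of Section 2 and absolute partial correlations at most $\rho>0$, the worst-case family-wise error is $K^{-1/(1+\rho)}$ up to a factor of order $\log K$ (Theorem 4.1).
* With the same priors and no restriction on $\Sigma$, it is asymptotic to $(2/\pi)K^{-1/2}$ (Theorem 5.1).

The first statement is a many-hypothesis counterpart of the bound $1/K$ on misleading evidence for one competitor, discussed by Royall [14]. Summing that bound over $n$ competitors gives $n/K$. Rossell [13] bounds selection errors through the expected posterior probability of the false models, which tends to one in our extremal examples. Fryer, Arning and Wilson [5] obtain family-wise control from posterior odds in large samples, pointwise in the parameter, with a bound that grows with the number of variables. The threshold rule itself is Forney's erasure decoder [4].

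The closest multiplicity-free results that we know concern rank verification [6, 7, 17]. There the winner is tested against the runner-up, conditionally on having won, using a standardized difference. Posterior odds can be large when that difference is tiny, so those results do not give the present bounds. Recent null bounds for arbitrary covariance use the Gaussian correlation inequality [8, 12]. They rely on symmetry about the true mean, which is lost in (1) when a signal is present.

Section 2 defines the test, and Section 3 proves the general inequality. Section 4 determines the effect of dependence, and Section 5 treats the worst case. Supporting lemmas are in the Appendix.

## 2 A Bayesian Test

In (1), let $n\ge2$ and $\Omega=\Sigma^{-1}$. Model $M_0$ states that $\theta=0$, and $M_i$ that only $\theta_i$ may be nonzero. Put

$$Y_i=(\Omega X)_i/\sqrt{\Omega_{ii}},\qquad \mu_i=\theta_i\sqrt{\Omega_{ii}},\qquad \rho_{ij}=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}} .$$

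The $Y_i$ have unit variances and correlations $\rho_{ij}$, and $|\rho_{ij}|$ is the absolute partial correlation of channels $i$ and $j$.

Assign probability $r\in[0,1)$ to $M_0$ and $(1-r)/n$ to each $M_i$. Under $M_i$, give $\mu_i$ a prior $\nu$ that is the same for all $i$ and is symmetric and unimodal about zero. Both $r$ and $\nu$ may be chosen after seeing the data. For equicorrelated $\Sigma$, this includes the fixed and the adaptive normal priors of [2]. The Bayes factor of $M_i$ to $M_0$ is $g(Y_i)$, where

$$g(y)=\int e^{\mu y-\mu^2/2}\,\nu(d\mu).$$

**Definition 2.1.** Fix $p\in[1/2,1)$, and write $K=p/(1-p)$ and $t=\log K$. A model is *accepted* if its posterior probability exceeds $p$. In (1), the *family-wise error* is the probability of accepting some $M_i$ with $i\ge1$ and $\theta_i=0$. Let $\mathcal E(K,\rho)$ be its supremum over $n$, over the priors above, over all $\theta$ allowed in (1), and over all $\Sigma$ with $\max_{i\ne j}|\rho_{ij}|\le\rho$.

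**Lemma 2.2.** *If $M_i$ is accepted and $i\geq1$, then*

$$e^{Y_i^2/2}>K\sum_{k\ne i}e^{Y_k^2/2}.\tag{2}$$

*Under $M_j$, conditionally on $Y_j=y$,*

$$Y_i=\rho_{ij}y+\sqrt{1-\rho_{ij}^2}\;Z_i\qquad(i\ne j),\tag{3}$$

*where the $Z_i$ are unit-variance linear functions of a standard normal vector.*

*Proof.* Acceptance implies $g(Y_i)>K\sum_{k\ne i}g(Y_k)$. Since $g$ is nondecreasing in $|y|$, this forces $|Y_i|>|Y_k|$ for $k\ne i$. The function $g(y)e^{-y^2/2}$ is proportional to the normal density convolved with a mixture of centered uniform distributions, so it is nonincreasing in $|y|$. Hence $g(Y_k)/g(Y_i)\ge e^{(Y_k^2-Y_i^2)/2}$, which gives (2).

Under $M_j$ we have $EY_i=\rho_{ij}\mu_j$. The residuals $Y_i-\rho_{ij}Y_j$ are therefore centered and independent of $Y_j$, which gives (3). ∎

**Remark 2.3.** The global null can be treated as $M_1$ with $\theta_1=0$, provided that we add the probability of accepting $M_1$ itself. By (2), this probability is at most $P(Y_1^2>2t)\le 1/K$.

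## 3 Frequentist properties of posterior probabilities

Write $\gamma$ for the standard normal distribution on $\mathbb R^d$, $\phi$ for the univariate standard normal density, and $\sigma(s)=e^s/(1+e^s)$.

### 3.1 An inequality for convex functions

Fix $q\ge0$. We consider convex functions $\ell:\mathbb R^d\to\mathbb R$ such that

$$\int e^{(1-\delta)\ell}\,d\gamma\le\delta^{-q}\qquad\text{for all }0<\delta\le1/2.\tag{4}$$

Markov's inequality with $\delta=1/t$ gives

$$\gamma(\ell>t)\le t^qe^{1-t}\qquad(t\ge2).\tag{5}$$

**Theorem 3.1.** *There is a function $\Psi_q$ on $[1,\infty)$, depending only on $q$, with*

$$\Psi_q(K)\le C_qK^{-1/2}\qquad\text{and}\qquad \Psi_q(K)\le\Big(\frac2\pi+o(1)\Big)K^{-1/2}\ \text{ as }K\to\infty,$$

*such that, for all $d$ and $n$, all convex $\ell_1,\dots,\ell_n$ satisfying (4), and all $r_1,\dots,r_n>0$,*

$$\gamma\Big(\text{for some }i,\ \ e^{\ell_i}>K\ \text{ and }\ r_ie^{\ell_i}>K\sum_{j\ne i}r_je^{\ell_j}\Big)\le\Psi_q(K).$$

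The idea is to compare the chance that model $i$ is accepted with its expected posterior probability, because these expectations sum to one. Lemma 7.4 makes the comparison. It loses a factor when the competitors fit unusually badly, and Lemma 7.2 shows that this is rare enough to pay for the loss.

*Proof.* All $o(1)$ terms depend only on $q$ and $t$. By (5) we may assume $n\ge2$.

*Reduction.* The event is defined by strict inequalities. By Fatou's lemma, a bound for pointwise approximations of the $\ell_i$ therefore passes to the limit. Replace each $\ell_i$ by a maximum of finitely many supporting affine functions, and add $\epsilon x_{d+i}-\epsilon^2/2$, where $x_{d+i}$ is a new coordinate. This preserves (4). We may thus assume that each $\ell_i$ is Lipschitz, and that its difference from any function of the other $\ell_j$ has a continuous distribution.

Put

$$\lambda_i=\ell_i+\log r_i,\qquad F=\log\sum_je^{\lambda_j},\qquad S_i=\log\sum_{j\ne i}e^{\lambda_j},\qquad T_i=\max(S_i,\log r_i).$$

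These functions are convex and Lipschitz. The weights $w_i=\sigma(\lambda_i-S_i)$ sum to one. The events $A_i(t)=\{\lambda_i-T_i>t\}$ are disjoint, and we must bound $\mathcal R(t)=\sum_i\gamma(A_i(t))$.

*Division into levels.* The function $\Pi(u)=\int e^{-(F-u)_+}d\gamma$ increases continuously from 0 to 1. For integers $k\geq1$, choose $u_k$ with $\Pi(u_k)=e^{-k}$. Let $t$ be large, $k_1=\lceil t^{1/4}\rceil$ and $k_2=\lfloor2t\rfloor$.

For $k_1\le k\le k_2$, apply Lemma 7.4 with

$$v=\max(u_k,\log r_i),\qquad \ell=\lambda_i-v,\qquad G=(S_i-v)_+,\qquad V=\begin{cases}0,&k=k_1,\\ (S_i-u_{k-1})_+,&k>k_1.\end{cases}$$

For $k>k_1$ we use only indices in $\mathcal I_k=\{i:\log r_i<u_{k-1}\}$. The hypotheses hold, since $\ell\le\ell_i$, $0\le V\le G$ and $\int e^{-G}d\gamma\ge\Pi(v)\ge e^{-k}$. Here $\Delta=\lambda_i-\max(T_i,u_k)$, so $\sigma(\Delta)\le w_i$. Write $N_{ik}$ and $B_{ik}$ for the quantities $N(t)$ and $B$ of the lemma.

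Consider a point of $A_i(t)$.

* If $T_i\ge u_{k_1}$, it is counted in $N_{ik_1}$.
* If $u_k\le T_i<u_{k-1}$ with $k_1<k\le k_2$, it is counted with weight one in $N_{ik}$.
* If $T_i<u_{k_2}$, then either it is counted with weight one in $N_{ik_2}$, or $F\le u_{k_2}+t+\log2$.

The last set has measure at most $2e^{t-k_2}$. Hence

$$\mathcal R(t)\le\sum_iN_{ik_1}+\sum_{k=k_1+1}^{k_2}\sum_{i\in\mathcal I_k}N_{ik}+2e^{1-t}.\tag{6}$$

Since $\sum_iB_{ik_1}\le1$, Lemma 7.4(ii) bounds the first sum by $(2/\pi+o(1))e^{-t/2}$.

*The lower levels.* Fix $k>k_1$, and put $u=u_{k-1}$ and $J=\lceil6t\rceil$. For $i\in\mathcal I_k$, split the bound $B_{ik}\le\int w_ie^{-(S_i-u)_+}d\gamma$ over three regions.

On $\{\lambda_i\le S_i\}$ we have $F\le S_i+\log2$, so these parts sum to at most $2\Pi(u)$. The region $\{\lambda_i>\max(S_i,u)+J\}$ lies in $A_i(J)$, so these parts sum to at most $\mathcal R(J)$. The remaining part is at most $\int g_i\,d\gamma$, where

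$$g_i=e^{-(S_i-u)_+}\,\mathbf 1\{S_i<\lambda_i\le\max(S_i,u)+J\}.$$

The sets $\{g_i>0\}$ are disjoint. Take distinct indices $i_1,\dots,i_J$ and points $x_m$ with $g_{i_m}(x_m)>0$. Let $\bar x$ be the mean of the points, and $\bar T$ the mean of the numbers $\max(S_{i_m}(x_m),u)$. By convexity, $\lambda_{i_m}(\bar x)\le\bar T+1$ for each $m$, and the sum of all the other $e^{\lambda_j(\bar x)}$ is at most $e^{\bar T}$. Thus $F(\bar x)\le\bar T+\log(4J)$, and

$$4Je^{-(F(\bar x)-u)_+}\ge\prod_m g_{i_m}(x_m)^{1/J}.$$

By Lemma 7.2, after at most $J$ indices are discarded, the remaining $B_{ik}$ sum to at most

$$(2+4J^2)e^{1-k}+\mathcal R(J).$$

Use Lemma 7.4(i) for the remaining indices and (5) for the discarded ones. Since $J^2\sum_{k>k_1}e^{-0.04k}=o(1)$, (6) becomes

$$e^{t/2}\mathcal R(t)\le\frac2\pi+o(1)+2t\,e^{1.92t}\,\mathcal R(J).\tag{7}$$

*Conclusion.* Let $C^*=\sup_{s\ge0}e^{s/2}\mathcal R(s)$, which is finite by (5) because $n$ is finite. The last term of (7) is at most $2te^{-t}C^*$. So $e^{t/2}\mathcal R(t)\le1+C^*/2$ for $t\ge t_0(q)$, while $\mathcal R\le1$ always. It follows that $C^*\le\max(2,e^{t_0/2})$. Substituting this in (7) gives the asymptotic bound. ∎

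### 3.2 Arbitrary models and priors

In this subsection $X\sim N_d(\theta,\Sigma)$ has density $f_\theta$, with $\Sigma$ known and nonsingular. The models $M_1,\dots,M_n$ place arbitrary proper priors on the mean, fixed in advance. They have marginal densities $m_i$ and prior probabilities $r_i>0$.

**Theorem 3.2.** *For every $\theta\in\mathbb R^d$ and $K\ge1$,*

$$P_\theta\big(\text{some }M_i\text{ is accepted and has }m_i(X)>Kf_\theta(X)\big)\le\Psi_0(K).$$

*For each $K\ge1$, the supremum of the left side is at least $(2/\pi)K^{-1/2}$, even among lists of equally probable simple hypotheses that include the truth.*

*Proof.* Write $X=\theta+\Sigma^{1/2}Z$. Then $m_i(X)/f_\theta(X)$ is a mixture of the functions $e^{\langle s,Z\rangle-|s|^2/2}$. It is finite and log-convex, and has mean one. Its logarithm satisfies (4) with $q=0$ by Jensen's inequality, so Theorem 3.1 applies.

For the lower bound, let $\Sigma=I_n$ and $\theta=0$. Let the hypotheses be $0,s_ne_1,\dots,s_ne_n$, where $s_n=b_n/\beta$, $1/2<\beta<1$, and $b_n$ is as in Lemma 7.5. After division by a common factor, the false hypotheses have the likelihoods $W_i$ of that lemma with $c=0$. The true one has likelihood $\epsilon_n=e^{-(\beta-1/2)s_n^2}\to0$. Apply the lemma and let $\beta\downarrow1/2$. ∎

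**Corollary 3.3.** *If $M_j$ is the point mass at the true $\theta$ and $r_j=\max_ir_i$, then another model is accepted with probability at most $\Psi_0(K)$.*

*More generally, suppose that the prior of $M_j$ is concentrated on an affine subspace containing $\theta$. Let $\hat\theta$ be the maximum likelihood estimate in that subspace, and let $A=\max_iP(M_i\mid\hat\theta)/P(M_j\mid\hat\theta)$. Then, for an absolute constant $C$,*

$$P_\theta(\text{some }M_i,\ i\ne j,\text{ is accepted}\mid\hat\theta)\le C\sqrt{A/K}.$$

*Proof.* In the first case, acceptance of $M_i$ implies $m_i>Kf_\theta$.

In the second, given $\hat\theta$, the residual $X-\hat\theta$ has the same centered normal law under $\theta$ and under $M_j$. Under $M_i$ its law is a location mixture of that one. Acceptance of $M_i$ forces the Bayes factor of $M_i$ to $M_j$ from the residual to exceed $K/A$. If $K\ge A$, apply Theorem 3.2 to the residual, with prior probabilities $P(M_i\mid\hat\theta)$ and threshold $K/A$. If $K<A$, the bound is trivial for $C\geq1$. ∎

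**Remark 3.4.** No such bound holds for general sampling models. Let the truth be uniform on $n>K$ points, and let the competitors be the $n$ point masses, with all models equally probable. Then a false model is always accepted.

## 4 The effect of dependence

We return to model (1). The next theorem has explicit constants.

**Theorem 4.1.** *Let $0\le\rho\le1$ and $\alpha=1/(1+\rho)$. Then*

$$\frac{\sin\pi\alpha}{\pi\alpha}\,K^{-\alpha}\ \le\ \mathcal E(K,\rho)\ \le\ 8K^{-\alpha}\log K.$$

*The upper bound holds for $K\ge e$. The lower bound holds for $K\ge1$, even if $r$ is fixed and $\nu$ ranges only over normal priors chosen in advance.*

*Proof. Upper bound.* Assume $M_j$ and condition on $Y_j=y$. Put

$$\ell_i=(Y_i^2-y^2)/2,\qquad T_i=\max_{k\ne i}\ell_k,\qquad \Pi(v)=P(\max_k\ell_k\le v).$$

Then $\ell_j=0$. For $i\ne j$, (3) shows that $\ell_i$ is a convex quadratic in $Z_i$, and $\ell_i\le Z_i^2/2$ by the Cauchy–Schwarz inequality. By (2), accepting $M_i$ requires $\ell_i-T_i>t$.

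Let $v_0$ be the smallest $v\ge0$ with $\Pi(v)\ge e^{-t}$, and let $s=t-1$. We first treat the event $\ell_i>v_0+s$.

On either branch of the quadratic, let $z(v)$ be the value of $Z_i$ at which $\ell_i=v>0$. That branch contributes $h(v)=\phi(z(v))|z'(v)|$ to the density of $\ell_i$. By convexity $|z'|$ decreases. Since $|Y_i|>|y|$ there,

$$\frac{d}{dv}\frac{z(v)^2}{2}=\frac{Y_i-\rho_{ij}y}{(1-\rho_{ij}^2)Y_i}\ge\frac1{1+|\rho_{ij}|}\ge\alpha .$$

Therefore $h(v+s)\le e^{-\alpha s}h(v)$.

The function $Q_v(z)=P(T_i\le v\mid Z_i=z)$ is log-concave by Fact 7.1. We claim that, for $v>v_0$,

$$Q_v(z(v+s))\le Q_v(z(v))/\Pi(v).$$

This is clear if $Q_v(z(v+s))\le Q_v(z(v))$. Otherwise unimodality gives $Q_v\le Q_v(z(v))$ on the whole interval where $\ell_i\le v$. Then $\Pi(v)\le Q_v(z(v))$, so the right side is at least one.

Integrate over $v>v_0$, and sum over the branches and over $i\ne j$. Ties have probability zero, so

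$$\sum_{i\ne j}P(T_i\le\ell_i-s,\ \ell_i>v_0+s)\le e^{-\alpha s}\int_{(v_0,\infty)}\frac{d\Pi}{\Pi}\le e\,t\,e^{-\alpha t}.$$

There remain the disjoint events $D_i=\{\ell_i-T_i>t,\ \ell_i\le v_0+s\}$, $i\neq j$. On $D_i$ we have $0\le T_i<v_0-1$. These events are thus empty unless $v_0>1$, in which case $\Pi(v_0)=e^{-t}$.

Let $J=\lceil t\rceil$, and take $J$ points from distinct $D_i$. At their mean, every $\ell_k$ is at most $v_0-1+t/J\le v_0$. Lemma 7.2 and the bound $P(D_i)\le P(Z_i^2>2t)\le e^{-t}$ now give $\sum_iP(D_i)\le2Je^{-t}$.

With Remark 2.3, the family-wise error is at most

$$e\,t\,e^{-\alpha t}+(2t+3)e^{-t}\le8te^{-\alpha t}\qquad(t\ge1).$$

*Lower bound.* The case $\rho=0$ is trivial, and the case $\rho=1$ follows by monotonicity. So let $0<\rho<1$.

Use $n+1$ channels, with the signal in the last. Let $Y_i=\rho Y_{n+1}+\sqrt{1-\rho^2}Z_i$ for $i\le n$, with independent $Z_i$. All correlations equal $\rho$ or $\rho^2$, and we take $\Omega$ to be this correlation matrix. Let $\nu=N(0,\tau^2)$ and $\kappa=\tau^2/(1+\tau^2)$, so that $g(y)\propto e^{\kappa y^2/2}$.

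Take $\mu_{n+1}=mb_n$, where $0<m<m_0=\sqrt{(1+\rho)/(1-\rho)}$, and condition on $Y_{n+1}-\mu_{n+1}$. Then

$$y_*:=\rho Y_{n+1}+\sqrt{1-\rho^2}\,b_n\sim m'b_n,\qquad m'=\rho m+\sqrt{1-\rho^2}>m.$$

The ratios $g(Y_i)/g(y_*)$ are the variables $W_i$ of Lemma 7.5, with

$$s_n=\kappa\sqrt{1-\rho^2}\,y_*,\qquad c=\kappa(1-\rho^2),\qquad \beta=\frac1{\kappa m'\sqrt{1-\rho^2}}.$$

As $m\uparrow m_0$ and $\kappa\uparrow1$, we have $m'\to m_0>1$ and $\beta\downarrow\alpha<1$. We may therefore assume $\beta<1$ and $\kappa m'^2>1$. Since $\log n\sim b_n^2/2$, the true and null models together have relative weight

$$\epsilon_n=\frac{g(Y_{n+1})+(n+1)r/(1-r)}{g(y_*)}\to0.$$

Apply Lemma 7.5, remove the conditioning by Fatou's lemma, and let $\beta\downarrow\alpha$. ∎

**Remark 4.2.** For equicorrelation $\rho_0\in[0,1)$, the partial correlations equal $\rho_0/(1+(n-2)\rho_0)\le1/(n-1)$. For $K\ge e$, the Bayesian procedures of [2] therefore have family-wise error at most $8K^{-(1-1/n)}\log K$, whatever the signal. For large $n$, equicorrelation is close to the most favorable form of dependence.

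## 5 The worst case over all correlations

**Theorem 5.1.** *There is an absolute constant $C$ such that*

$$\frac{2}{\pi\sqrt K}\le\mathcal E(K,1)\le\frac{C}{\sqrt K}\quad\text{for all }K\ge1,\qquad\text{and}\qquad\lim_{K\to\infty}\sqrt K\,\mathcal E(K,1)=\frac2\pi .$$

*Proof.* The lower bound is in Theorem 4.1. For the upper bound, assume $M_j$ and condition on $Y_j=y$. The functions $\ell_i=(Y_i^2-y^2)/2$ are convex, with $\ell_j=0$ and $\ell_i\le Z_i^2/2$ for $i\neq j$. They therefore satisfy (4) with $q=1/2$.

For $i\ne j$, inequality (2) implies both conditions in Theorem 3.1, with equal weights $r_i$. Together with Remark 2.3, this gives $\mathcal E(K,1)\le\Psi_{1/2}(K)+1/K$. ∎

**Remark 5.2.** A common prior on the standardized scale is needed. Suppose $n=2$ and the two channels have normal priors with $\kappa_2\rho_{12}^2>\kappa_1$, where $\kappa_i=\tau_i^2/(1+\tau_i^2)$. As $\theta_1\to\infty$, the false model $M_2$ is accepted with probability tending to one.

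## 6 Conclusions

For mutually exclusive normal hypotheses with known covariance and the priors of Section 2, thresholding the posterior probability controls the family-wise error in the strong sense. The threshold needed for a given level does not depend on the number of channels, the covariance, the signal size or the prior probability of the null. It remains valid when the prior is estimated.

Dependence changes the rate at which posterior odds convert into frequentist error, from about $1/K$ for small partial correlations to $(2/\pi)K^{-1/2}$ in the worst case. The difference matters at ordinary thresholds. The worst-case error exceeds $0.14$ at $p=0.95$, and exceeds $0.06$ at $p=0.99$.

To guarantee level $a<2/\pi$ under every covariance, odds of $K=(2/\pi a)^2$ are necessary. They are sufficient up to a factor $1+o(1)$ as $a\to0$. We have not computed the constant $C$, and the explicit bound of Theorem 4.1 is weak at moderate $K$. Whether $\mathcal E(K,1)=(2/\pi)K^{-1/2}$ for all large $K$ is left open.

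## 7 Appendix

### 7.1 Normal Theory

**Fact 7.1** (Prékopa–Leindler; see [10, 11]). *Marginals of log-concave functions are log-concave. If nonnegative measurable functions satisfy $g(J^{-1}\sum_m x_m)\ge\prod_m h_m(x_m)^{1/J}$ for all $x_1,\dots,x_J$, then $\int g\,d\gamma\ge\prod_m(\int h_m\,d\gamma)^{1/J}$.*

**Lemma 7.2.** *Let $g,g_1,\dots,g_n\ge0$ be $\gamma$-integrable, with the sets $\{g_i>0\}$ disjoint. Suppose that*

$$g\Big(\frac1J\sum_{m=1}^J x_m\Big)\ge\prod_{m=1}^J g_{i_m}(x_m)^{1/J}$$

*for all points $x_m$ and all distinct $i_1,\dots,i_J$. After the $J$ largest of the numbers $c_i=\int g_i\,d\gamma$ are discarded, the rest sum to at most $J\int g\,d\gamma$.*

*Proof.* Assume $n>J$ and $c_1\ge c_2\ge\cdots$. For $1\le m\le J$, let $h_m=g_m+g_{m+J}+g_{m+2J}+\cdots$. Then $\int h_m\,d\gamma\ge J^{-1}\sum_{i>J}c_i$. By disjointness, the $h_m$ satisfy the hypothesis of Fact 7.1. ∎

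The next lemma drives two Föllmer processes [3] with one Brownian motion. The device comes from the stochastic proofs of Prékopa–Leindler type inequalities by Borell [1] and Lehec [9]. We shall also use it outside the segment $0\le\lambda\le1$.

**Lemma 7.3.** *Let $f_0,f_1$ be probability densities with respect to $\gamma$, with Lipschitz logarithms. There are random vectors $X_0,X_1$ with these densities, and a bounded random variable $W\ge0$, such that*

$$X_\lambda=(1-\lambda)X_0+\lambda X_1,\qquad \Lambda(\lambda)=(1-\lambda)\log f_0(X_0)+\lambda\log f_1(X_1)+\tfrac12\lambda(\lambda-1)W$$

*satisfy, for every real $\lambda$ and every measurable $g\ge0$,*

$$E\big[g(X_\lambda)e^{-\Lambda(\lambda)}\big]=\int g\,d\gamma.\tag{8}$$

*Proof.* Let $h_j(s,x)=\log\int f_j(x+\sqrt{1-s}\,z)\,\gamma(dz)$. This function is smooth for $s<1$, has bounded gradient in $x$, and satisfies

$$\partial_sh_j+\tfrac12\operatorname{tr}\nabla^2h_j+\tfrac12|\nabla h_j|^2=0.$$

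With a single Brownian motion $\mathsf B$, solve $dU^j_s=d\mathsf B_s+u^j_s\,ds$, where $u_s^j=\nabla h_j(s,U^j_s)$ and $U_0^j=0$. Put $X_j=U^j_1$ and $W=\int_0^1|u^1-u^0|^2ds$. Itô's formula gives

$$\log f_j(X_j)=\int_0^1u^j\cdot d\mathsf B+\frac12\int_0^1|u^j|^2ds .$$

For the bounded drift $u=(1-\lambda)u^0+\lambda u^1$, it follows that

$$X_\lambda=\mathsf B_1+\int_0^1u\,ds,\qquad \Lambda(\lambda)=\int_0^1u\cdot d\mathsf B+\frac12\int_0^1|u|^2ds.$$

Now (8) is Girsanov's theorem. Its cases $\lambda=0,1$ identify the laws of $X_0$ and $X_1$. ∎

### 7.2 One Model Against the Rest

**Lemma 7.4.** *Let $t^{1/4}\le k\le2t$. Let $\ell,G,V$ be Lipschitz convex functions such that $\ell$ satisfies (4), $0\le V\le G$, and $\int e^{-G}d\gamma\ge e^{-k}$. Suppose that $\Delta=\ell-G$ has a continuous distribution, and put*

$$N(s)=\int_{\{\Delta>s\}}e^{-V}d\gamma,\qquad B=\int\sigma(\Delta)e^{-V}d\gamma .$$

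*(i) If $t\ge t_0(q)$, then $N(t)\le e^{0.96k-t/2}B$.*

*(ii) If $V=0$ and $k\le2t^{1/4}$, then $N(t)\le(2/\pi+o(1))e^{-t/2}B$ as $t\to\infty$, where $o(1)$ depends only on $q$ and $t$.*

*Proof.* If $B\ge e^{-k-0.4t}$, then (5) gives $N(t)\le t^qe^{1+k-0.1t}e^{-t/2}B$. This implies (ii), and also (i), because $k-0.1t\le0.95k$. So assume $B<e^{-k-0.4t}$.

*Step 1: a test function.* Let $L=3.1k$ and $\beta=t/(2t+3L)$, and define

$$\chi(s)=e^{s/2}\arctan(e^{s/2})\,e^{-(1/2-\beta)\min(s_+,L)},\qquad b(s)=\frac{\sigma(s)}{e^{s/2}\arctan(e^{s/2})}.$$

Then

$$(\log\chi)'(s)=\frac{b(s)}2+\begin{cases}\beta,&0<s<L,\\ 1/2,&s<0\text{ or }s>L.\end{cases}$$

The inequalities $x/(1+x^2)\le\arctan x\le x$ give $0<b\le1$, and $b\ge1/2$ on $(-\infty,0]$. Also

$$0<\chi'\le\chi,\qquad b\chi\le\sigma,\qquad \chi(s)\le e^s,\qquad \chi(0)=\pi/4.$$

The exponent $(1/2-\beta)\min(t,L)=3L\min(t,L)/(4t+6L)$ is at most $0.3L=0.93k$, and it tends to zero in case (ii).

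It therefore suffices to prove, for large $t$, that

$$\chi(t)N(t)<AB.\tag{9}$$

In case (i) we take $\varepsilon=1/2$ and $A=200$. In case (ii) we fix any $\varepsilon\in(0,1/2)$ and take $A=1+2\varepsilon$. Below, constants and $o(\cdot)$ terms are uniform once $q$ and $\varepsilon$ are fixed.

*Step 2: two densities.* Suppose that (9) fails. Let $s_*$ be the smallest $s\in[0,t]$ with $\chi(s)N(s)\ge AB$. Since $N$ is continuous and $N(0)\le2B$, we have $\chi(s_*)N(s_*)\le2AB$. Define probability densities

$$f_0=e^{k_0-G},\qquad f_1=e^{H}\chi(\Delta\wedge s_*)e^{-V},$$

where $k_0\in[0,k]$ and $H$ are normalizing constants. Splitting the integral at $\Delta=0$ gives

$$e^{-H}\le2B+\chi(0)N(0)+\int_0^{s_*}\chi'(s)N(s)\,ds\le(t+3)\chi(s_*)N(s_*).$$

Take the coupling of Lemma 7.3. From now on, $\Delta$ and $V$ without an argument are evaluated at $X_1$, and $b=b(\Delta)$. For large $t$ we obtain

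$$H\ge k+\frac t3+1,\qquad \omega:=P(\Delta>s_*)\ge\frac1{t+3},\qquad E[b;\Delta<s_*]\le e^HB\le\frac\omega A.\tag{10}$$

Put

$$z=G(X_0),\qquad I=H+\log\chi(\Delta\wedge s_*),\qquad I_*=H+\log\chi(s_*),\qquad a=I-k_0+W/2 .$$

Then $H-1\le I_*\le H+t$, and

$$\Lambda(0)=k_0-z,\quad\Lambda(1)=I-V,\quad\Lambda'(1)=a+z-V,\quad\Lambda(2)=2a+z+k_0-2V.\tag{11}$$

*Step 3: moving along the segment.* Let $R=\ell(X_2)+z-\Delta$ and $0<\eta<1$. Convexity gives

$$\ell(X_{1-\eta})\ge(1+\eta)\ell(X_1)-\eta\ell(X_2),\qquad G(X_{1-\eta})\le(1-\eta)G(X_1)+\eta z.$$

Since $V$ is also convex and $0\le V\le G$,

$$\Delta(X_{1-\eta})\ge\Delta-\eta R,\qquad V(X_{1-\eta})\le V+\eta(z-V).$$

Combining these with (11),

$$\log f_1(X_{1-\eta})-\Lambda(1-\eta)\ \ge\ \log\frac{\chi((\Delta-\eta R)\wedge s_*)}{\chi(\Delta\wedge s_*)}+\eta a-\frac{\eta^2W}2 .$$

The left side has nonpositive mean, by (8) with $g=f_1$ and Jensen's inequality. Divide by $\eta$ and let $\eta\downarrow0$. Dominated convergence applies, since $\log\chi$ is Lipschitz, $R$ is integrable, and $\Delta$ has no atoms. We get

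$$E[a-\psi R]\le0,\qquad \psi:=(\log\chi)'(\Delta)\,\mathbf 1\{\Delta<s_*\}\in[0,1].\tag{12}$$

*Step 4: bounding the slope $R$.* Let $\delta=t^{-3}$ and

$$\xi=\max\{0,\ -\Lambda(0),\ -\Lambda(1),\ -\Lambda(\varepsilon),\ -\Lambda(-\varepsilon),\ (1-\delta)\ell(X_2)-\Lambda(2)-3q\log t\}.$$

By (8) and (4), $Ee^\xi\le6$. The definition of $\xi$ and (11) give

$$z\le k+\xi,\qquad -\xi\le I\le\min(I_*,H+\Delta),\qquad \frac W2\le\frac I{1-\varepsilon}+\frac{2(k+\xi)}\varepsilon,\tag{13}$$

$$(1-\delta)\ell(X_2)\le2a+z+k+\xi+3q\log t,\tag{14}$$

and, when $V=0$,

$$\frac W2\ge\frac I{1+\varepsilon}-\frac{k+\xi}\varepsilon.\tag{15}$$

By (10), (13) and (14), both $|a|$ and $R_+$ are at most $C(H+\xi)$. Since $k\ge t^{1/4}$, the event $\{\xi>k/50\}$ contributes at least $-o(H/t)$ to (12). On its complement, for large $t$,

$$R\le2a+3k+3\xi+3q\log t-\Delta+C\delta H\le2a+L-\Delta+C\delta H .$$

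Hence the variable $D=a-\psi(2a+L-\Delta)$ satisfies

$$E[D;\ \xi\le k/50]\le o(H/t).\tag{16}$$

*Step 5: the contradiction.* Work on $\{\xi\le k/50\}$, and put $Q=(2+2\varepsilon)I_*+10k/\varepsilon$. By (13),

$$I-k\le a\le\Big(1+\frac1{1-\varepsilon}\Big)I+\frac{3k}\varepsilon,$$

where the coefficient in parentheses lies between $2$ and $2+2\varepsilon$. There are three regions.

* If $0<\Delta<s_*$, then $a\ge H-1-k\ge t/3$, so $\beta(2a+L)\le a$. For $\Delta>L$ we also have $\frac12(2a+L-\Delta)\le a$. In either case $D\ge-b(a+L/2)\ge-bQ$.
* If $\Delta<0$, then $\psi=(1+b)/2\le3b/2$ and $I\le I_*+1-|\Delta|$. Hence $D\ge-b\,(a+\frac32L+\frac32|\Delta|)\ge-bQ$.
* If $\Delta>s_*$, then $D=a\ge D_*$. In case (i) we take $D_*=I_*-k$. In case (ii), (15) allows $D_*=(2-\varepsilon)I_*-2k/\varepsilon$.

Insert these bounds in (16), use (10), and divide by $\omega$. This gives

$$D_*\le Q/A+o(H).\tag{17}$$

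In case (i), $D_*\ge t/3\ge k/6$. Thus $I_*\le7D_*$, $H\le8D_*$ and $Q=3I_*+20k\le141D_*$. This contradicts (17), since $A=200$.

In case (ii), $k=o(I_*)$, so (17) gives $2-\varepsilon\le(2+2\varepsilon)/(1+2\varepsilon)+o(1)$. This is false for $0<\varepsilon<1/2$ and large $t$. Hence (9) holds. ∎

### 7.3 The Extremal Configuration

The following is a form of the Poisson–Dirichlet limit for the random energy model [15]. The proof is included for completeness.

**Lemma 7.5.** *Let $b_n>0$ solve $n\phi(b_n)=b_n$. Suppose that $b_n/s_n\to\beta\in(0,1)$, $0\le c\le1$ and $0\le\epsilon_n\to0$. For independent standard normal $Z_1,\dots,Z_n$, put*

$$W_i=\exp\{s_n(Z_i-b_n)+c(Z_i-b_n)^2/2\}.$$

*Then, for $K\ge1$,*

$$\liminf_{n\to\infty}P\Big(W_i>K\big(\epsilon_n+\textstyle\sum_{j\ne i}W_j\big)\text{ for some }i\Big)\ge\dfrac{\sin\pi\beta}{\pi\beta}\,K^{-\beta}.$$

*Proof.* Put $\beta_n=b_n/s_n$ and $x=s_n(Z_1-b_n)$. The density of $x$, multiplied by $n$, is $\beta_n\exp\{-\beta_nx-x^2/(2s_n^2)\}$, and $\log W_1=x+cx^2/(2s_n^2)$. Using $1-e^{-\lambda W_1}\le\min(1,\lambda W_1)$ and $c\le1$, dominated convergence gives

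$$nE(1-e^{-\lambda W_1})\to\int(1-e^{-\lambda e^x})\beta e^{-\beta x}dx=\Gamma(1-\beta)\lambda^\beta .$$

So $\epsilon_n+\sum_{j\ge2}W_j$ converges in law to a positive variable $T$ with Laplace transform $e^{-\Gamma(1-\beta)\lambda^\beta}$.

The same density shows that $\liminf nP(W_1>x_n)\ge x^{-\beta}$ whenever $x_n\to x>0$. The $n$ events in the statement are disjoint and equally likely. By independence, Skorokhod's representation and Fatou's lemma, the lower limit is at least $K^{-\beta}ET^{-\beta}$. Finally,

$$ET^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty\lambda^{\beta-1}e^{-\Gamma(1-\beta)\lambda^\beta}d\lambda=\frac{\sin\pi\beta}{\pi\beta}.\qquad∎$$
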